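# Sample Amplification of Labeled Data in PAC Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

Sample amplification is the task of turning $n$ independent draws from an unknown distribution into $n+m$ draws that no test can reliably tell from independent ones. We determine the optimal error of this task for every hypothesis class in the realizable PAC model, under the worst-case marginal. For a class of VC dimension $d$, the answer is governed by a new combinatorial parameter $\tau_n$, which lies between $\lfloor\sqrt d\rfloor$ and $d$ when $n\ge d$. The optimal total variation error is $\Theta(\min\{1,m\tau_n/n\})$, with universal constants, whenever $n\ge48\tau_n^2$, and for every $n$ if the sample size is Poisson. We first show that this rate is attained by pseudo-labeling with a predictor that may both abstain and err. We then prove that an arbitrary amplifier can be converted into such a predictor. For large $n$, the number of examples that can be added is therefore $\Theta(n/d)$ for halfspaces, $\Theta(n\log d/d)$ for conjunctions, and $\Theta(n/\sqrt d)$ for parities, although the three classes are learned at the same rate.

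## 1 Introduction

Training sets are routinely enlarged with examples labeled by a model. A common recipe is to collect unlabeled points and keep those on which the model is confident (Sohn et al., 2020). The strongest guarantee for such a procedure is that the enlarged set has almost the law of a real sample of the same size, so that any subsequent analysis remains valid up to a small error probability.

This requirement was formalized by Axelrod et al. (2020) as *sample amplification*, and is related to the question of Le Cam (1974) on the information carried by additional observations. Amplification can be much easier than learning: for Gaussian means in dimension $d$, and for distributions on $d$ points, one can add $\Theta(n/\sqrt d)$ samples. It has recently been used to estimate the probability of data-dependent events (Feldman et al., 2026). Axelrod et al. (2020) asked for tight bounds for other natural families, and for a broader understanding of which amplifiers apply in which settings.

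The general theory of Axelrod et al. (2024) covers exponential families, product models, and families that can be learned in $\chi^2$ divergence. It does not determine the answer for labeled data. A finite $\chi^2$ risk forbids any wrong label, which for halfspaces can mean giving up on almost every unseen point. The closest work is that of Bansal et al. (2026), who study *structured* sample amplification, where examples are labeled by an unknown member of a function class. They show that adding one example for parities takes essentially as many samples as learning. To our knowledge, no parameter was known that does for amplification what the VC dimension does for learning.

This work identifies such a parameter. We prove that amplifying by a fraction of order $1/b$ is equivalent to leave-one-out prediction with $O(b)$ mistakes and $O(b^2)$ abstentions, and we describe the obstruction to such prediction in the one-inclusion graph of Haussler et al. (1994). Prediction with abstention has its own literature. The error-free case is studied by El-Yaniv and Wiener (2010), and is tied to the star number of Hanneke and Yang (2015). Online trade-offs between mistakes and abstentions are due to Sayedi et al. (2010) and Zhang and Chaudhuri (2016).

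We construct the amplifier in Section 2.4, and show in Section 2.5 that no other amplifier improves on it by more than a constant factor. Section 2.6 gives the combinatorial characterization, which we evaluate on standard classes in Section 3. The Appendix contains all the proofs.

## 2 Methods

We recall the learning model in Section 2.1, and define the amplification problem in Section 2.2. The symbols $O$, $\Theta$ and $\asymp$ hide only universal constants.

### 2.1 Realizable learning and one-inclusion graphs

Let $H$ be a class of functions from a domain $\mathcal X$ to a finite label set $\mathcal Y$. We assume that $H$ is non-trivial, in the sense that two distinct hypotheses agree at some point. Given a marginal $\mu$ on $\mathcal X$ and a target $h\in H$, let $P_{\mu,h}$ be the law of $(x,h(x))$ for $x\sim\mu$. To avoid measurability questions, we take marginals with countable support. The upper bounds extend to any marginal for which the prediction rules below are measurable.

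For a finite $S\subset\mathcal X$, let $H|_S$ be the set of restrictions of $H$ to $S$. Two restrictions are *neighbors* if they differ at exactly one point. For binary labels, this defines the one-inclusion graph. Haussler et al. (1994) proved that if $H$ has VC dimension $d$, then any $v$ vertices of this graph span at most $dv$ edges. They derived a predictor with expected error at most $d/(n+1)$ from $n$ examples.

### 2.2 Formalizing amplification of labeled data

An amplifier $A$ is a randomized map from $n$ labeled examples to $n+m$ labeled examples. It may alter or delete its inputs. The optimal error is
$$
\varepsilon(n,m)=\sup_\mu\ \inf_A\ \sup_{h\in H}\ \mathrm{TV}\big(A(P_{\mu,h}^{\,n}),\,P_{\mu,h}^{\,n+m}\big),
$$
and $m^*(n)$ denotes the largest $m\ge0$ with $\varepsilon(n,m)<1/3$.

The amplifier is allowed to know $\mu$. Some access to $\mu$ is necessary, since otherwise even the unlabeled points cannot be amplified on a large domain (Axelrod et al., 2020). Our lower bound holds with full knowledge of $\mu$, whereas our amplifier only draws a few unlabeled points.

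### 2.3 Leave-one-out prediction with abstention

A *rule* on a finite set $S$ receives a point $x\in S$ and the labels of $S\setminus\{x\}$. It returns either a label or the abstention symbol $\bot$. It has *cost* $(b,a)$ if, for every target $h\in H$, it returns a wrong label on at most $b$ points of $S$ and abstains on at most $a$ points. We define
$$
\sigma_n=\min\{b\in\{1,2,\dots\}:\ \text{every }S\text{ with }|S|\le n\text{ has a rule of cost }(b,b^2)\}.
$$
This sequence is nondecreasing. Always abstaining shows that $\sigma_n\le\lceil\sqrt n\rceil$.

Fix a rule of cost $(\sigma_n,\sigma_n^2)$ on each such set. Given examples $z_i=(x_i,h(x_i))$, we obtain a predictor $f_j$ from the first $j-1$ of them. If $x$ is among $x_1,\dots,x_{j-1}$, then $f_j(x)$ is its observed label. Otherwise, $f_j(x)$ is the answer at $x$ of the rule on $\{x_1,\dots,x_{j-1},x\}$.

### 2.4 Plain and selective pseudo-labeling

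The plain strategy draws $m$ unlabeled points and labels them all with the one-inclusion predictor. For binary labels, a union bound gives error at most $md/(n+1)$.

We can do better by discarding difficult points, because the two resulting defects are not equally visible. A single wrong label exposes the amplifier. In contrast, avoiding a region of mass $a$ removes about $ma$ points from a count whose natural fluctuation is $\sqrt{na}$. An abstention rate $b^2/n$ thus costs as much as an error rate $b/n$.

> **Algorithm 1: Selective pseudo-labeling**
>
> **Input:** examples $z_1,\dots,z_n$, an integer $m\ge1$, and a source of unlabeled points.
>
> 1. Set $k=\lfloor n/3\rfloor$ and $B=(z_{2k+1},\dots,z_n)$.
> 2. Repeat until $m$ examples have been inserted, but at most $\lceil8(m+\ln n)\rceil$ times:
>    - draw $x\sim\mu$, and draw $j$ uniformly from $\{k+1,\dots,2k\}$;
>    - if $f_j(x)\ne\bot$, insert $(x,f_j(x))$ at a uniformly random position of $B$.
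> 3. Return $(z_1,\dots,z_{2k},B)$, padded arbitrarily if it is too short.

**Theorem 1 (Selective pseudo-labeling).** If $n\ge12\sigma_n^2$, then for every marginal and every target, Algorithm 1 has total variation error at most $80\,m\sigma_n/n$.

Hiding new points in a held-out block is the shuffling technique of Axelrod et al. (2020, 2024). The random choice of $j$ prevents the predictor from abstaining almost everywhere on an unlucky sample. Its analysis is a second-moment version of the martingale argument of Aden-Ali et al. (2023).

### 2.5 Arbitrary amplifiers

An amplifier could also rewrite its whole input, or choose new points using its knowledge of $\mu$. The next result limits all such strategies.

**Theorem 2 (Lower bound).** For all $n,m\ge1$,
$$
m^*(n)\le1344\,\frac n{\sigma_n}
\qquad\text{and}\qquad
\varepsilon(n,m)\ge10^{-4}\min\Big\{1,\frac{m\sigma_n}n\Big\}.
$$

The proof reads a prediction rule off the amplifier. For a target $h$ and a point $x$ of mass $1/n$, consider the probability that the amplifier introduces $x$ while labeling its entire output according to $h$. This probability must be at least of order $m/n$ for all but $O(n^2/m^2)$ points, or the output would have too few distinct points. On the other hand, for the neighbors $h$ of a target $g$, these events are *disjoint* ways of failing under $g$. Only $O(n/m)$ of them can therefore be that likely.

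Together, Theorems 1 and 2 give $\varepsilon(n,m)\asymp\min\{1,m\sigma_n/n\}$ for $n\ge12\sigma_n^2$, with constants independent of the number of labels.

### 2.6 The amplification dimension

We now restrict to binary labels, and describe $\sigma_n$ through the structure of $H$.

A *$t$-core* on $S$ is a pair of nonempty families $L,R\subset H|_S$ such that

- every member of $L$ has at least $t$ neighbors in $R$;
- every member of $R$ has at least $t^2$ neighbors in $L$.

The *amplification dimension* $\tau_n$ is the largest integer $t$ for which there is a $t$-core on at most $n$ points. We write $\tau=\sup_n\tau_n$. A core is an unbalanced relative of the pseudo-cubes of Daniely and Shalev-Shwartz (2014), and the next proof uses a two-sided version of the usual peeling of one-inclusion graphs.

**Theorem 3 (Cores).** For a binary class of VC dimension $d$,
$$
\tau_n/2\le\sigma_n\le\tau_n+1,
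\qquad
\big\lfloor\sqrt{\min\{d,n\}}\big\rfloor\le\tau_n\le\min\{d,\sqrt n\}.
$$

Combining the three theorems gives our main result.

**Corollary 1 (Characterization).** For every non-trivial binary class and every $n\ge1$,
$$
\max\{m^*(n),\sqrt n\}\asymp\frac n{\tau_n}.
$$
If $n\ge48\tau_n^2$, and in particular if $n\ge48d^2$, then for every $m\ge1$,
$$
\varepsilon(n,m)\asymp\min\Big\{1,\frac{m\tau_n}n\Big\}.
$$

For a class of finite VC dimension, a sufficiently large sample can thus be enlarged by a factor $1+\Theta(1/\tau)$, and no more. Plain pseudo-labeling achieves the optimal rate when $\tau\asymp d$. In general, its bound is improved by a factor of order $d/\tau$, which can reach $\sqrt d$.

The VC dimension is always witnessed on $d$ points. No such statement holds for $\tau$, so the index $n$ is needed in Corollary 1.

**Theorem 4 (Late loss of amplification).** For all $d\ge2$ and $n_0\ge1$, there is a finite class of VC dimension $d$ with $\tau_{n_0}\le2\lceil\sqrt d\rceil$ and $\tau=d$.

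The fraction of examples that can be added may therefore stay of order $1/\sqrt d$ up to an arbitrarily large sample size, and then fall to order $1/d$.

### 2.7 Poisson sample sizes

Let $\varepsilon^{\rm Poi}(n,m)$ be the optimal error when the input size is $\mathrm{Poi}(n)$ and the sample to imitate has size $\mathrm{Poi}(n+m)$. In this model, no condition on $n$ is needed.

**Corollary 2 (Poisson sampling).** For all $n,m\ge1$, we have $\varepsilon^{\rm Poi}(n,m)\asymp\min\{1,m\sigma_n/n\}$. For binary labels, $\sigma_n$ can be replaced by $\tau_n$.

## 3 Applications

We evaluate the dimension on classes that all have VC dimension $\Theta(d)$, and hence the same worst-case learning rate.

**Theorem 5 (Standard classes).** Let $d\ge2$. The following values hold, those of $m^*(n)$ for $n\ge C\tau^2$ with a universal constant $C$.

| Class | $\tau$ | $m^*(n)$ |
|---|---|---|
| Halfspaces or axis-parallel boxes in $\mathbb R^d$ | $\Theta(d)$ | $\Theta(n/d)$ |
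| Unions of $d$ intervals | $\Theta(d)$ | $\Theta(n/d)$ |
| Conjunctions on $d$ variables | $\Theta(d/\log d)$ | $\Theta(n\log d/d)$ |
| Any $d$-dimensional space of functions over $\mathbb F_2$ | $\lfloor\sqrt d\rfloor$ | $\Theta(n/\sqrt d)$ |
| Sets of at most $d$ points among $N\ge d$ | $\Theta(\min\{d,\sqrt N\})$ | $\Theta(n/\min\{d,\sqrt N\})$ |

Moreover, every finite class with $|H|\ge16$ satisfies $\sigma_n=O(\log|H|/\log\log|H|)$.

**Geometric classes.** For halfspaces, boxes and intervals, no amplifier improves on plain pseudo-labeling by more than a constant. The square-root gain known for regular parametric models does not occur.

**Linear classes.** Parities are as hard to amplify by one example, at constant error, as they are to learn (Bansal et al., 2026). Once $n\ge Cd$, however, they have the best amplification rate possible for their VC dimension. The same rate holds for polynomials of bounded degree over $\mathbb F_2$, with $d$ the number of multilinear monomials.

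**Finite classes.** For learning, the rate $\log|H|/n$ cannot be improved in general. For amplification from large samples, it can always be improved by a factor of order $\log\log|H|$. Conjunctions show that this factor is optimal.

## 4 Conclusion and discussion

We characterized sample amplification in the realizable PAC model through unbalanced cores of the one-inclusion graph. In the range covered by Corollary 1, an optimal amplifier keeps its input and pseudo-labels a few unlabeled points, with an abstention budget equal to the square of its mistake budget.

Some questions remain open. For a fixed sample size, we do not determine $m^*(n)$ when it is below $\sqrt n$, and a different parameter is needed there. Indeed, parities on $d$ bits and the class of all labelings of $d$ points have the same $\tau_n$ for every $n$. Yet adding one example takes about $d$ samples for the former (Bansal et al., 2026) and $O(\sqrt d)$ for the latter (Axelrod et al., 2020). Our lower bound also concerns the worst marginal, and particular marginals may allow more. Finally, the general prediction rule is not computationally efficient.

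## A Complete Proofs for the Amplification Bounds

### A.1 Proof of Theorem 1

Fix $\mu$ and $h$, and write $b=\sigma_n$. The assumption gives $k\ge4b^2$ and $k\ge n/4$. Throughout, $j$ ranges over $\{k+1,\dots,2k\}$. Let $a_j$ and $e_j$ be the $\mu$-masses on which $f_j$ abstains and errs, and let $a$ and $e$ be their averages over $j$.

**Expected values.** Among any $j$ examples, predict each one from the others. A repeated point is predicted correctly, and all other points are predicted by the rule on the same underlying set. There are thus at most $b$ mistakes and $b^2$ abstentions. By exchangeability,
$$
\mathbb E\,e_j\le b/k,\qquad \mathbb E\,a_j\le b^2/k. \tag{1}
$$

**Probability of a large abstention rate.** Let $I_j=\mathbf 1\{f_j(x_j)=\bot\}$. Since $a_j=\mathbb E[I_j\mid x_1,\dots,x_{j-1}]$, the variables $I_j-a_j$ are martingale differences.

Let $\mathcal G_j$ be generated by the multiset $\{x_1,\dots,x_j\}$ and by $x_{j+1},\dots,x_{2k}$. Put $c_j=\mathbb E[I_j\mid\mathcal G_j]$. The leave-one-out count gives $c_j\le b^2/k$. Moreover, $\mathcal G_j\subset\mathcal G_{j-1}$ and $I_j$ is $\mathcal G_{j-1}$-measurable. Hence the variables $I_j-c_j$ are martingale differences in reverse order.

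In both sequences, each term has second moment at most $\mathbb EI_j\le b^2/k$. By orthogonality, each of the two sums has $L^2$ norm at most $b$. Therefore $\sum_j(a_j-c_j)$ has $L^2$ norm at most $2b$. Since $\sum_jc_j\le b^2\le k/4$,
$$
\mathbb P(a>1/2)\le\frac{4b^2}{(k/4)^2}\le\frac{16}k. \tag{2}
$$

**Cost of the stopping limit and of wrong labels.** Condition on $z_1,\dots,z_{2k}$, and suppose $a\le1/2$. Each draw is accepted with probability at least $1/2$. With $K=\lceil8(m+\ln n)\rceil$ draws, Hoeffding's inequality bounds the probability of fewer than $m$ acceptances by $e^{-9K/32}\le n^{-2}$. At this cost, we remove the limit on the number of draws.

Each accepted point has a wrong label with probability $e/(1-a)\le2e$. At a further cost $2me$, we replace all inserted labels by the correct ones.

**Cost of abstention.** Let $\alpha(x)\in[0,1]$ be the fraction of indices $j$ with $f_j(x)\ne\bot$. The accepted points are independent, with density $w=\alpha/(1-a)$ relative to $\mu$. We have
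$$
\operatorname{Var}_\mu w\le\frac1{1-a}-1\le2a.
$$
Insert one such point at a random position among $r\ge k$ independent examples. The result has density $\frac1{r+1}\sum_{i=1}^{r+1}w(x_i)$ relative to $P_{\mu,h}^{\,r+1}$. By Cauchy–Schwarz, its distance to that law is at most $\frac12\sqrt{2a/k}$.

Initially, $B$ consists of at least $k$ independent examples. By data processing and the triangle inequality, the $m$ insertions cost at most $m\sqrt{a/(2k)}$.

**Total error.** Averaging over the first $2k$ examples, and using (1), (2) and Jensen's inequality, the error is at most
$$
\frac{16}k+\frac1{n^2}+\frac{2mb}k+\frac{mb}{\sqrt2\,k}\le\frac{20mb}k\le\frac{80mb}n. \qquad\square
$$

### A.2 Proof of Theorem 2

Discarding outputs shows that $\varepsilon(n,m)$ is nondecreasing in $m$. An amplifier can also be applied to a longer sample with the same error, by copying the surplus examples. Composing $r$ such steps gives
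$$
\varepsilon(n,rm)\le r\,\varepsilon(n,m). \tag{3}
$$

Suppose first that $\varepsilon(n,m)<1/3$ with $1\le m\le n$, and put $\delta=m/n$. We prove that
$$
\sigma_n\le\lceil64/\delta\rceil. \tag{4}
$$
This is immediate for $n=1$, so let $n\ge2$.

**Choice of the marginal.** Fix a nonempty $S$ with $|S|\le n$, and a point $x_0\in S$. Give mass $1/n$ to each point of $S'=S\setminus\{x_0\}$, and the remaining mass to $x_0$. Take an amplifier with error at most $1/3$ for this marginal, with input $X$ and output $Y$.

We write $x\in X$ if the point $x$ occurs in $X$. We say that $Y$ *follows* $h\in H|_S$ if all its examples have the form $(x,h(x))$ with $x\in S$. For $x\in S'$, define
$$
F_{h,x}=\{x\notin X,\ x\in Y,\ Y\text{ follows }h\},
\qquad
\pi(h,x)=\mathbb P_h(F_{h,x}),
$$
where the subscript of $\mathbb P$ indicates the target.

**Few neighbors have a large value of $\pi$.** Fix $g\in H|_S$, and write $h\sim_xg$ if $h\in H|_S$ differs from $g$ exactly at $x$. When $x\notin X$, the two targets give the same input. Hence $\pi(h,x)=\mathbb P_g(F_{h,x})$.

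On $F_{h,x}$, the output contains $(x,h(x))$, and all its examples that contradict $g$ are copies of this one. The events $F_{h,x}$ with $h\sim_xg$ are therefore pairwise disjoint. Each implies that $Y$ does not follow $g$, which is impossible for a real sample. It follows that
$$
\sum_{x\in S'}\ \sum_{h\sim_xg}\pi(h,x)\le\frac13. \tag{5}
$$

**Few points have a small value of $\pi$.** Fix $h$, and let $T_h=\{x\in S':\pi(h,x)<\delta/32\}$. We claim that
$$
|T_h|<(64/\delta)^2. \tag{6}
$$
Suppose otherwise, and put $s=|T_h|$. Let $D(Z)$ count the distinct points of $T_h$ in a sample $Z$. For a real sample of size $r$, its mean is $D_r=s(1-(1-1/n)^r)$. Its variance is at most $s/4$, because the occurrence indicators are negatively correlated. Furthermore,
$$
D_{n+m}-D_n=s(1-1/n)^n\big(1-(1-1/n)^m\big)\ge\frac s4(1-e^{-\delta})\ge\frac{s\delta}8.
$$

By Chebyshev's inequality, $D(X)\le D_n+2\sqrt s$ with probability at least $15/16$. Likewise, with probability at least $15/16$, a real sample of size $n+m$ follows $h$ and has $D\ge D_{n+m}-2\sqrt s$. The output $Y$ has these two properties with probability at least $15/16-1/3$.

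Thus, with $\mathbb P_h$-probability greater than $1/2$, the output follows $h$ and
$$
D(Y)-D(X)\ge s\delta/8-4\sqrt s\ge s\delta/16.
$$
In that case, at least $s\delta/16$ of the events $F_{h,x}$, $x\in T_h$, occur. Taking expectations gives $\sum_{x\in T_h}\pi(h,x)\ge s\delta/32$. This contradicts the definition of $T_h$, and proves (6).

**The prediction rule.** Abstain at $x_0$. At $x\in S'$, look for an $h\in H|_S$ that agrees with the given labels and has $\pi(h,x)\ge\delta/32$. Predict $h(x)$ for the first such $h$ in a fixed order, and abstain if there is none.

Let $b=\lceil64/\delta\rceil$, and let $g$ be the target. Each mistake contributes at least $\delta/32$ to (5), so there are at most $32/(3\delta)\le b$ mistakes. Abstentions occur only in $T_g\cup\{x_0\}$, which has at most $b^2$ points by (6). This proves (4), and hence $m\sigma_n\le65n$.

**The case $m>n$.** Suppose that $\varepsilon(n,m)<1/3$ with $m>n$. Monotonicity and (4) give $\sigma_n\le64$.

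Choose $g,h\in H$ that agree at $x_0$ and differ at $x_1$. Give mass $1/(10n)$ to $x_1$, and the rest to $x_0$. Let $u\le1/10$ be the probability that $x_1$ occurs in the input. Let $v\le e^{-(n+m)/(10n)}$ be the probability that it is absent from a real sample of size $n+m$.

The events $F_{g,x_1}$ and $F_{h,x_1}$ are disjoint subsets of $\{x_1\notin X\}$. Each has the same probability under both targets, and this probability is at least $2/3-v-u$. Hence $2(2/3-v-u)\le1-u$, so that $v\ge7/60$ and $m\le21n$. Consequently $m\sigma_n\le1344n$, which proves the bound on $m^*(n)$.

**Lower bound on the error.** Let $M=m^*(n)+1$. Then $\varepsilon(n,M)\ge1/3$ and $M\le1345n/\sigma_n$. For $m\ge M$, the claim follows by monotonicity. For $m<M$, equation (3) gives
$$
\varepsilon(n,m)\ge\frac1{3\lceil M/m\rceil}\ge\frac m{6M}\ge10^{-4}\,\frac{m\sigma_n}n. \qquad\square
$$

### A.3 Proof of Corollary 1

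Theorem 3, proved in Appendix B.1, gives $\tau_n/2\le\sigma_n\le2\tau_n$. The error formula then follows from Theorems 1 and 2.

For the first formula, the upper bound follows from Theorem 2 and $\tau_n\le\sqrt n$. For the lower bound, if $n<48\tau_n^2$ then $\sqrt n\ge n/(7\tau_n)$. Otherwise Theorem 1 gives $m^*(n)+1\ge n/(480\tau_n)$, and $\max\{m^*(n),\sqrt n\}\ge(m^*(n)+1)/2$. $\square$

### A.4 Proof of Corollary 2

**Upper bound.** If $n<24\sigma_n^2$, return the input. The Kullback–Leibler divergence of $\mathrm{Poi}(n)$ from $\mathrm{Poi}(n+m)$ is $m-n\ln(1+m/n)\le m^2/(2n)$. By Pinsker's inequality, the error is at most $m/(2\sqrt n)\le3m\sigma_n/n$.

Otherwise, let $n'=\lceil n/2\rceil$ and draw $M\sim\mathrm{Poi}(m)$. The input has fewer than $n'$ examples with probability at most $4/n$. When it has enough, use Algorithm 1 to add $M$ examples to the first $n'$, doing nothing if $M=0$, and copy the rest. The input size plus $M$ has law $\mathrm{Poi}(n+m)$. Conditioning on both sizes and applying Theorem 1 bounds the error by $4/n+160m\sigma_n/n$.

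**Lower bound.** The proof in A.2 applies with the following changes.

- The occurrence indicators are independent, so the variance bound $s/4$ still holds.
- The difference of means is $se^{-1}(1-e^{-\delta})\ge s\delta/8$.
- We have $u=1-e^{-1/10}\le1/10$ and $v=e^{-(n+m)/(10n)}$.
- Monotonicity follows by Poisson thinning. For (3), split off an independent $\mathrm{Poi}(n)$ subsample, amplify it, and append the remainder.

The statement for binary labels follows from Theorem 3. $\square$

## B Complete Proofs for the Amplification Dimension

For binary labels, a rule only has to make a choice when the given labels have two extensions in $H|_S$. In the constructions below, a unique extension is always predicted.

### B.1 Proof of Theorem 3

**A core obstructs prediction.** Suppose that $S$ has a $t$-core $(L,R)$ and a rule of cost $(b,b^2)$. Let $E$ be the set of neighboring pairs $(g,h)\in L\times R$. Then $|E|\ge t|L|$ and $|E|\ge t^2|R|$.

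At the point $x$ where $g$ and $h$ differ, the rule gives the same answer for both targets. If this answer is $h(x)$, it is a mistake for $g$. Otherwise, it is a mistake or an abstention for $h$. Thus
$$
|E|\le b|L|+(b+b^2)|R|\le|E|\Big(\frac bt+\frac{b+b^2}{t^2}\Big).
$$
For $t\ge2b+1$, the last factor is less than $3/4$, which is impossible. Hence $\tau_n\le2\sigma_n$.

**Without a core, prediction is possible.** Let $t=\tau_n+1$ and $|S|\le n$. Start from $L=R=H|_S$. Repeatedly remove either a member of $L$ with fewer than $t$ neighbors in the current $R$, or a member of $R$ with fewer than $t^2$ neighbors in the current $L$. Since there is no $t$-core, this continues until both families are empty. Let $\ell(f)$ and $r(f)$ be the times at which $f$ leaves $L$ and $R$.

Given two extensions $g,h$ that differ at $x$, call $h$ *eligible* if $\ell(g)<r(h)$, and call $g$ eligible if $\ell(h)<r(g)$. Predict according to an eligible extension, breaking ties in a fixed way. Abstain if neither is eligible.

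A mistake for a target $g$ corresponds to a neighbor that was still in $R$ when $g$ left $L$. There are fewer than $t$ of these. An abstention for a target $h$ corresponds to a neighbor that was still in $L$ when $h$ left $R$. There are fewer than $t^2$ of these. Hence $\sigma_n\le\tau_n+1$.

**Comparison with the VC dimension.** A shattered set of $t^2$ points has a $t$-core, with $L=R=\{0,1\}^{t^2}$. Conversely, any $t$-core needs at least $t^2$ points.

It remains to show that $t\le d$ for every $t$-core. Neighbors have Hamming weights of opposite parity. Restrict $L$ to a parity that occurs in it, and $R$ to the opposite one. This gives a core with disjoint families. By the edge bound of Haussler et al. (1994),
$$
|E|\le d(|L|+|R|)\le d|E|\big(1/t+1/t^2\big).
$$
Thus $d\ge t^2/(t+1)>t-1$. $\square$

### B.2 Proof of Theorem 4

A hypergraph is *acyclic* if its edges can be ordered as $s_1,s_2,\dots$ so that, for each $i>1$, the set $s_i\cap\bigcup_{j<i}s_j$ is contained in one earlier edge $s_{p(i)}$. Beeri et al. (1983) prove the equivalence with the other standard definitions.

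A *cover* of a hypergraph $(V,E)$ is a hypergraph $(V',E')$ with a surjection $\phi:V'\to V$ such that:

- $\phi$ maps each edge of $E'$ bijectively onto an edge of $E$;
- for all $s'\in E'$ and $q\in E$, some $q'\in E'$ satisfies $\phi(q')=q$ and $\phi(s'\cap q')=\phi(s')\cap q$.

We use the main theorem of Otto (2012): for every $n_0$, every finite hypergraph has a finite cover whose induced hypergraph $\{s'\cap S:s'\in E'\}$ is acyclic for every $S\subset V'$ with $|S|\le n_0$.

Apply it to the hypergraph of all $d$-subsets of a set of size $d^2+d-1$. Let $H$ consist of the indicators of all subsets of edges of the cover. Its VC dimension is $d$.

**A core on the whole domain.** Let $L=E'$, and let $R$ consist of the $(d-1)$-subsets of these edges. Every member of $L$ has $d$ neighbors in $R$.

Take $f\in R$, contained in $s'\in E'$. For each of the $d^2$ vertices $v\notin\phi(f)$, apply the covering property to $s'$ and $q=\phi(f)\cup\{v\}$. Since $\phi$ is injective on $s'$, the resulting edge $q'$ contains $f$. These $d^2$ edges are distinct, so $(L,R)$ is a $d$-core. By Theorem 3, $\tau=d$.

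**A rule on small sets.** Let $|S|\le n_0$, and order the induced edges as above. For $f\in H|_S$, let $i(f)$ be the first index with $f\subset s_{i(f)}$. Given the two extensions $f$ and $f\cup\{x\}$, abstain if they have the same index, and predict $0$ otherwise.

Fix a target $g$, and put $i=i(g)$. The rule abstains only at points of $s_i$, hence at most $d$ times. A mistake at $x$ requires $x\in g$ and $i(g\setminus\{x\})<i$. Then $g\setminus\{x\}\subset s_{p(i)}$, whereas $g\not\subset s_{p(i)}$. So $x$ is the unique point of $g\setminus s_{p(i)}$, and there is at most one mistake.

Hence $\sigma_{n_0}\le\lceil\sqrt d\rceil$, and Theorem 3 gives the claim. $\square$

### B.3 Proof of Theorem 5

**A family of cores.** Arrange $2t^2$ points in $2t$ rows of $t$ points. Suppose that $H$ realizes every labeling with at most $t$ ones, no two in the same row. Let $L$ and $R$ be these labelings with exactly $t$ and $t-1$ ones. Their degrees are $t$ and $t(t+1)$, so $\tau_{2t^2}\ge t$. Such an arrangement exists in each of the following cases.

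- *Halfspaces, with $2t\le d$.* Take distinct points on the curve $(u,u^2,\dots,u^d)$. The polynomial $-\prod_{i\in I}(u-u_i)^2$ is nonnegative exactly at the points indexed by $I$, and has degree at most $d$ when $|I|\le t$.
- *Boxes, with $4t\le d$.* Give each row its own two coordinates. Its $c$-th point has values $(c,t+1-c)$ there, and zeros elsewhere. The factor $[0,c]\times[0,t+1-c]$ selects exactly this point in the row, and $[0,1/2]^2$ selects none.
- *Unions of $d$ intervals, with $t\le d$.* Any distinct points suffice.
- *Sets of at most $d$ points, with $t\le d$ and $2t^2\le N$.* Any distinct points suffice.
- *Conjunctions, with $4t\ell\le d$ and $\ell=\max\{1,\lceil\log_2t\rceil\}$.* Give each row a block of $2\ell$ variables. In this block, its $c$-th point holds the binary expansion of $c-1$ followed by its complement, and it has ones elsewhere. Requiring the variables of the block on which this point equals one selects exactly this point in the row. Requiring the whole block selects none.

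Together with $\tau\ge1$, these give the lower bounds for all the classes except the linear ones. Apart from conjunctions, the matching upper bounds follow from Theorem 3 and the fact that a $t$-core needs $t^2$ points.

**Linear classes.** Two members of $H|_S$ differ exactly at $x$ only if the unit vector at $x$ belongs to $H|_S$. This space contains at most $d$ unit vectors, so every $t$-core has $t^2\le d$. Since the VC dimension is $d$, Theorem 3 gives $\tau_n=\lfloor\sqrt{\min\{d,n\}}\rfloor$.

**Finite classes.** We use halving with abstention, as in Sayedi et al. (2010). Let $\lambda=\ln|H|$, and let $\gamma=\min\{1/3,\lambda^{-1/2}\}$. Order $S$ arbitrarily. At $x$, consider the hypotheses consistent with the labels of the earlier points. Predict a label if at least a fraction $1-\gamma$ of them agree on it, and abstain otherwise.

A mistake multiplies the number of consistent hypotheses by at most $\gamma$. An abstention multiplies it by at most $1-\gamma$. Since the target always remains, there are at most $\lambda/\ln(1/\gamma)$ mistakes and $\lambda/\gamma$ abstentions. Therefore
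$$
\sigma_n=O\big(\lambda/\ln\lambda+\lambda^{3/4}\big)=O(\lambda/\ln\lambda).
$$
There are at most $3^d+1$ conjunctions, which gives $\tau=O(d/\log d)$ for that class.

**Amplification sizes.** In every case, we exhibited a core of order $\Theta(\tau)$ on $O(\tau^2)$ points. For $n\ge C\tau^2$ we thus have $\tau_n\asymp\tau$, and Theorems 1 to 3 give $m^*(n)\asymp n/\tau$. $\square$
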